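# A short proof of the central limit theorems for the integrated squared error of derivative estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

The weighted integrated squared errors of the Nadaraya-Watson estimator and of its first two derivatives are shown to be asymptotically normal for suitable bandwidths. The setting is a smooth random design model with four error moments, on a compact interval where the design density is positive. This is the theorem of Birke (2006), with its implicit assumptions stated, two misprinted constants corrected, and smaller bandwidths admitted for the derivatives. The proof is self-contained. It rests on Taylor's formula and the fourth moment of a sum of independent variables, and needs neither martingales nor U-statistics.

*Key words:* central limit theorem, derivative estimation, integrated squared error, Nadaraya-Watson estimate, quadratic form

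## 1 Introduction

Limit laws for integrated squared errors go back to Bickel and Rosenblatt (1973) for kernel density estimates and to Konakov (1978) for kernel regression. Hall (1984a, b) treated both problems by martingale methods, and Birke (2006) extended the regression result to the first two derivatives. Her proof takes from Hall (1984b) the case of the regression function itself and the arguments for the Lindeberg condition and for several remainder terms. It then removes the random denominator of the estimator by U-statistic decompositions and an almost sure uniform rate for the density estimate. Another known route to results of this kind, taken for example by Härdle and Mammen (1993), is to check the conditions of the central limit theorem of de Jong (1987).

The present paper gives a direct proof which quotes no central limit theorem. As in Hall (1984b) and Birke (2006), we condition on the design and absorb the denominator into the weight function. The statistic is then a quadratic polynomial in the errors. The simplification comes from expressing its conditional mean and variance through the conditional covariance function of the numerator of the estimator. This function is an ordinary kernel average, that is, a *single* sum of independent terms. One moment bound for such averages (Lemma 1) therefore gives the centring, the variance, the control of the denominator and the remainders, for all three orders of differentiation at once.

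Normality follows from a short computation with the characteristic function (Lemma 2). No novelty is claimed for this lemma. Its method is that of Stein (1972) and Tikhomirov (1980). Related results for quadratic forms are due to de Jong (1987), Götze and Tikhomirov (1999) and Kelejian and Prucha (2001), and proofs by Stein's method appear in Chatterjee (2008) and Dung (2018).

## 2 Central limit theorems for the integrated squared error

Let $A$ be a compact interval and $A^\delta$ its closed $\delta$-neighbourhood, for some $\delta>0$. Consider the model

$$Y_i=m(X_i)+\sigma(X_i)\varepsilon_i,\qquad i=1,\dots,n,$$

under the following assumptions.

- The $X_i$ are i.i.d. with density $f$. The $\varepsilon_i$ are i.i.d. and independent of the $X_i$, with mean 0, variance 1 and finite fourth moment.
- On $A^\delta$ we have $m\in C^4$ and $f\in C^3$, and $\sigma$ is bounded and measurable. On $A$, the density $f$ is positive, $\sigma$ is not almost everywhere zero, and the weight $w$ is continuous and positive.
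- The kernel $K$ is $C^2$ on $[-\lambda,\lambda]$ and zero elsewhere, with $K(\pm\lambda)=K'(\pm\lambda)=0$, $\int K=1$ and $\int uK(u)\,du=0$.

For a bandwidth $h=h_n$ write $K_i(x)=(nh)^{-1}K((x-X_i)/h)$ and

$$\hat f(x)=\sum_iK_i(x),\qquad \hat e(x)=\sum_iK_i(x)\sigma(X_i)\varepsilon_i,\qquad \hat g(x)=\sum_iK_i(x)\big(m(X_i)-m(x)\big).$$

The Nadaraya-Watson estimator is $\hat m=\sum_iK_iY_i/\hat f$, and the statistics of interest are

$$T^{(k)}=\int_A(\hat m^{(k)}-m^{(k)})^2\,w,\qquad k=0,1,2.$$

Second derivatives may fail to exist at the finitely many points $X_i\pm\lambda h$, which does not affect the integrals. With $S_k=(\hat e^{(k)}+\hat g^{(k)})/\hat f$ we have $\hat m-m=S_0$, and the quotient rule gives

$$\hat m'-m'=S_1-\frac{\hat f'}{\hat f}S_0,\qquad \hat m''-m''=S_2-\frac{2\hat f'}{\hat f}S_1+\Big(\frac{2(\hat f')^2}{\hat f^2}-\frac{\hat f''}{\hat f}\Big)S_0. \tag{1}$$

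Put

$$\gamma=\tfrac12(m''f+2m'f')\int u^2K(u)\,du,\qquad \kappa_k(u)=\int K^{(k)}(t)K^{(k)}(t+u)\,dt.$$

The centring and scaling constants are

$$B^{[1]}_{n,k}=\frac1{nh^{2k+2}}\int_A E\Big[K^{(k)}\Big(\frac{x-X_1}h\Big)^2\sigma^2(X_1)\Big]\frac{w(x)}{f^2(x)}\,dx,\qquad B^{[2]}_{n,k}=\int_A(E\hat g^{(k)})^2\frac w{f^2},$$

$$\alpha_{1,k}=2\int_A\frac{\sigma^4w^2}{f^2}\int\kappa_k^2,\qquad \alpha_{2,0}=4\int_A\frac{\sigma^2\gamma^2w^2}{f^3},\qquad \alpha_{2,1}=\alpha_{2,2}=0.$$

Here $\alpha_{1,k}>0$, because $\kappa_k$ is continuous and $\kappa_k(0)>0$. The first theorem concerns the leading terms in (1).

**Theorem 1** *Under the above assumptions let $k\in\{0,1,2\}$, $h\to0$, $nh^{3/2}\to\infty$ and $nh^{2k+5}=O(1)$. Then*

$$\big(n^{-2}h^{-4k-1}\alpha_{1,k}+n^{-1}h^{4-2k}\alpha_{2,k}\big)^{-1/2}\Big(\int_AS_k^2\,w-B^{[1]}_{n,k}-B^{[2]}_{n,k}\Big)\xrightarrow{\mathcal D}\mathcal N(0,1).$$

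*If $k=0$ and $\alpha_{2,0}>0$, the condition $nh^5=O(1)$ can be relaxed to $nh^8\to0$.*

The main result follows by showing that the other terms in (1) are negligible.

**Theorem 2** *Under the conditions of Theorem 1 for $k=0$,*

$$\big(n^{-2}h^{-1}\alpha_{1,0}+n^{-1}h^4\alpha_{2,0}\big)^{-1/2}\big(T^{(0)}-B^{[1]}_{n,0}-B^{[2]}_{n,0}\big)\xrightarrow{\mathcal D}\mathcal N(0,1).$$

*In the same model, if $k\in\{1,2\}$, $nh^2\to\infty$ and $h=O(n^{-1/5})$, then*

$$nh^{2k+1/2}\alpha_{1,k}^{-1/2}\big(T^{(k)}-B^{[1]}_{n,k}\big)\xrightarrow{\mathcal D}\mathcal N(0,1).$$

**Corollary 1** *If in addition $\sigma^2\in C^1(A^\delta)$, both theorems hold with $B^{[1]}_{n,k}$ replaced by*

$$\tilde B^{[1]}_{n,k}=\frac1{nh^{2k+1}}\int_A\frac{\sigma^2w}f\int(K^{(k)})^2.$$

These are Theorems 1 and 2 and Corollary 2 of Birke (2006), who assumes $nh^{3/2+k}\to\infty$. For $k=1,2$ that condition is stronger than ours. The remaining differences repair the printed statements.

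*The interval.* Birke allows $A=\mathbb R$ and does not state that $f>0$, although her expansions (10)–(12) use $\inf_Af>0$, which forces $A$ to be bounded. The restriction cannot be dropped. At a zero of $f$ in $A$ we get $\alpha_{1,k}=\infty$ already for $\sigma=1$. If $A$ is unbounded, then $\hat m=0/0$ on a half-line in $A$ for every sample. The convention $0/0=0$ does not help: for $A=\mathbb R$, $f$ standard normal, $\sigma=1$, $w=f^2$ and $m'=1/f$, both $\alpha_{1,1}$ and $B^{[1]}_{n,1}$ are finite, but $T^{(1)}=\infty$. Smoothness on $A$ is understood here as smoothness on a neighbourhood, since the estimator uses observations just outside $A$.

*The constants.* The printed $B^{[2]}_{n,k}$ has an extra factor $h^4$, which is absent from Birke's own Lemma 2. The printed $\alpha_{2,0}$ has $f^{-4}$ in place of $f^{-3}$. The correct power is computed in part (ii) of the proof below.

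*Large bandwidths.* For $k=0$ the two theorems concern the same statistic, so we read Birke's Theorem 2 as inheriting the bound $nh^5=O(1)$ from her Theorem 1. The remark after the proof of Theorem 1 shows that the weaker bound $nh^8\to0$ cannot in general be removed.

## Appendix: Proofs

Throughout, $n$ is so large that $h\le1\le nh$ and $\lambda h<\delta$. The letter $C$ denotes nonrandom constants which do not depend on $n$ or on the arguments of the functions involved. We write $\|\cdot\|_p$ for the norm of $L^p(A)$ and $G^\circ=G-EG$. For independent centred variables $\xi_i$, expanding the power gives

$$E\Big(\sum\xi_i\Big)^4\le3\Big(\sum E\xi_i^2\Big)^2+\sum E\xi_i^4. \tag{2}$$

### Two lemmas

Let $I_i(x)$ be the indicator of $|x-X_i|\le\lambda h$. A *local average* is a random function on $A$ of the form

$$G(x)=\frac1{nh}\sum_i\psi_n(x,X_i,\varepsilon_i),\qquad |\psi_n(x,X_i,\varepsilon_i)|\le C(1+|\varepsilon_i|)I_i(x).$$

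**Lemma 1** *If $G$ is a local average and the functions $q_n$ are nonrandom and uniformly bounded, then*

$$|EG(x)|\le C,\qquad E[G^\circ(x)^4]\le C(nh)^{-2},\qquad \int_AG^\circ q_n=O_P(n^{-1/2}).$$

*In particular $\|G^\circ\|_4=O_P((nh)^{-1/2})$.*

**Proof.** Since $f$ is bounded on $A^\delta$, we have $E|\psi_n(x,X_1,\varepsilon_1)|^p\le Ch$ for $1\le p\le4$. This gives the first bound and, by (2), the second. Finally, $\int_AGq_n$ is the mean of $n$ i.i.d. variables bounded by $C(1+|\varepsilon_i|)$, so its variance is at most $C/n$. $\square$

**Lemma 2** *Let $M$ be a nonrandom real symmetric $n\times n$ matrix with zero diagonal, let $b\in\mathbb R^n$, and put*

$$Q=\varepsilon^\top M\varepsilon+b^\top\varepsilon,\qquad s^2=2\operatorname{tr}M^2+|b|^2,\qquad \eta=\max_j\Big(|b_j|+\sum_l|M_{jl}|\Big).$$

*Then $|Ee^{\mathrm itQ}-e^{-s^2t^2/2}|\le C\eta\,(st^2+s^2|t|^3)$ for all real $t$, where $C$ depends only on $E\varepsilon_1^4$.*

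**Proof.** Let $U=b+M\varepsilon$ and $V=b+2M\varepsilon$. Then $Q=\sum_j\varepsilon_jU_j$, and none of $U_j$, $V_j$ and $Q_j=Q-\varepsilon_jV_j$ involves $\varepsilon_j$. Since $e^{\mathrm itQ}=e^{\mathrm itQ_j}(1+\mathrm it\varepsilon_jV_j)+O(t^2\varepsilon_j^2V_j^2)$ and $|e^{\mathrm itQ_j}-e^{\mathrm itQ}|\le|t\varepsilon_jV_j|$, we obtain

$$E[\varepsilon_jU_je^{\mathrm itQ}]=\mathrm it\,E[U_jV_je^{\mathrm itQ}]+O\big(t^2E[|U_j|V_j^2]\big). \tag{3}$$

By Hölder's inequality and (2),

$$\sum_jE[|U_j|V_j^2]\le C\sum_j\Big(b_j^2+\sum_lM_{jl}^2\Big)^{3/2}\le C\eta s^2.$$

The sum $\sum_jU_jV_j=|b|^2+3b^\top M\varepsilon+2\varepsilon^\top M^2\varepsilon$ has mean $s^2$. For any symmetric matrix $H$,

$$\operatorname{Var}(\varepsilon^\top H\varepsilon)=2\sum_{j\ne l}H_{jl}^2+(E\varepsilon_1^4-1)\sum_jH_{jj}^2\le C\operatorname{tr}H^2.$$

So the variance of $\sum_jU_jV_j$ is at most $C(|Mb|^2+\operatorname{tr}M^4)\le C\eta^2s^2$, because the eigenvalues of $M$ are bounded in modulus by its largest absolute row sum. Summing (3) over $j$ shows that $\varphi(t)=Ee^{\mathrm itQ}$ satisfies

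$$|\varphi'(t)+s^2t\varphi(t)|\le C\eta\,(s|t|+s^2t^2).$$

Integrating the derivative of $e^{s^2t^2/2}\varphi(t)$ from $0$ to $t$ gives the assertion. $\square$

### Proof of Theorem 1

For $j=0,1,2$ the functions $h^j\hat f^{(j)}$, $h^j\hat e^{(j)}$ and $h^{j-1}\hat g^{(j)}$ are local averages. For the last one, use Leibniz' rule and $|m(X_i)-m(x)|I_i(x)\le Ch$. These derivatives commute with expectation, since $K$ and $K'$ are Lipschitz and $X_1$ has a density.

**The denominator.** From $E\hat f(x)=\int K(u)f(x-hu)\,du$ we get $E\hat f=f+O(h^2)$ and $E\hat f^{(j)}=O(1)$, uniformly on $A$. If $G=\hat f$ or $G=h\hat f'$, then $G$ and $hG'$ are both local averages. The fundamental theorem of calculus, Hölder's inequality and Lemma 1 give

$$E\|G^\circ\|_\infty^4\le E\int_A\Big(\frac{(G^\circ)^4}{|A|}+4|G^\circ|^3|(G')^\circ|\Big)\le\frac C{n^2h^3}\to0.$$

Hence

$$\|\hat f-f\|_\infty+\|h\hat f'\|_\infty=o_P(1), \tag{4}$$

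and it suffices to consider the statistics on the event $\Omega_n=\{\hat f\ge f/2\text{ on }A\}$, whose probability tends to one. Put $v=w/f^2$, and let $v_n=w/\hat f^2$ on $\Omega_n$ and $v_n=v$ otherwise. Then $v_n$ depends only on the design, $0\le v_n\le C$, and $\|v_n-v\|_\infty=o_P(1)$.

**The numerator.** We have $E\hat g(x)=\int K(u)(m(x-hu)-m(x))f(x-hu)\,du$. Differentiate $k$ times by Leibniz' rule. With $t=hu$, each resulting product has, uniformly on $A$, the expansion

$$\big(m^{(j)}(x-t)-m^{(j)}(x)\big)f^{(k-j)}(x-t)=-t\,m^{(j+1)}f^{(k-j)}+t^2\big(\tfrac12m^{(j+2)}f^{(k-j)}+m^{(j+1)}f^{(k-j+1)}\big)+o(t^2),$$

the functions on the right being evaluated at $x$. The term linear in $t$ integrates to zero, so $E\hat g^{(k)}=h^2(\gamma^{(k)}+o(1))$. Now put

$$c_k=(nh^{2k+1})^{1/2},\qquad \rho=c_kh^2,\qquad \ell_i(x)=(nh)^{-1/2}\sigma(X_i)K^{(k)}\Big(\frac{x-X_i}h\Big),$$

and let $Z=\sum_i\ell_i\varepsilon_i$, $\beta=c_kE\hat g^{(k)}$ and $r=c_k(\hat g^{(k)})^\circ$. By Lemma 1 and the expansion just obtained,

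$$c_kS_k=\frac{Z+\beta+r}{\hat f},\qquad \|Z\|_4=O_P(1),\qquad \|r\|_4=O_P(h),\qquad \|\beta/\rho-\gamma^{(k)}\|_\infty\to0. \tag{5}$$

After multiplication by $c_k^2$, the scale in Theorem 1 becomes $\tau=h^{1/2}(\alpha_{1,k}+\rho^2\alpha_{2,k})^{1/2}$. Under either upper bound on the bandwidth,

$$h^{1/2}(1+\rho)=O(\tau),\qquad \rho h^{3/2}\to0. \tag{6}$$

**The quadratic form.** Define

$$M_{ij}=\int_A\ell_i\ell_jv_n,\qquad b_i=2\int_A\ell_i\beta v_n,\qquad Q=\sum_{i\ne j}M_{ij}\varepsilon_i\varepsilon_j+\sum_ib_i\varepsilon_i.$$

Since $|\ell_i|\le C(nh)^{-1/2}I_i$ on $A$, we have $M_{ii}\le C/n$. Thus $\sum_iM_{ii}(\varepsilon_i^2-1)$ has second moment $O(1/n)=o(h)$. By (5), (6) and the Cauchy-Schwarz inequality,

$$c_k^2\int_AS_k^2w=\int_A(Z+\beta)^2v_n+O_P(h(1+\rho))=\sum_iM_{ii}+\int_A\beta^2v_n+Q+o_P(\tau). \tag{7}$$

We determine the centring, the variance and the limit law in turn. The first two are read off from the conditional covariance function of $Z$,

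$$R_u(x)=\sum_i\ell_i(x)\ell_i(x+hu).$$

It vanishes for $|u|>2\lambda$ and is a local average, with a constant that does not depend on $u$.

(i) *Centring.* We have $\sum_iM_{ii}=\int_AR_0v_n$ and $c_k^2B^{[1]}_{n,k}=\int_A(ER_0)v$. Let $D=\hat f-f=\hat f^\circ+O(h^2)$. On $\Omega_n$, Taylor's formula gives $|v_n-v|\le C|D|$ and $|v_n-v+2vD/f|\le CD^2$. So by Lemma 1,

$$\begin{aligned}\sum_iM_{ii}-c_k^2B^{[1]}_{n,k}&=\int_AR_0^\circ\,v-2\int_AD\,\frac{v\,ER_0}f+O\big(\|R_0^\circ\|_2^2+\|D\|_2^2\big)\\&=O_P\big(n^{-1/2}+h^2+(nh)^{-1}\big).\end{aligned}$$

This is $o_P(h^{1/2})$, hence $o_P(\tau)$, because $nh^{3/2}\to\infty$. Also $c_k^2B^{[2]}_{n,k}=\int_A\beta^2v$ and $\rho(nh)^{-1/2}=h^{k+2}$, so (6) gives

$$\Big|\int_A\beta^2v_n-c_k^2B^{[2]}_{n,k}\Big|\le C\rho^2\|D\|_1=O_P(\rho h^{k+2}+\rho^2h^2)=o_P(\tau). \tag{8}$$

By (7), it remains to show that $Q/\tau\xrightarrow{\mathcal D}\mathcal N(0,1)$.

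(ii) *Variance.* Extend $v_n$ and $\beta v_n$ by zero outside $A$. Writing each squared integral as a double integral gives

$$\frac1h\sum_{i,j}M_{ij}^2=\iint R_u(x)^2\,v_n(x)\,v_n(x+hu)\,dx\,du,$$

$$\frac{|b|^2}{h\rho^2}=4\iint R_u(x)\,\frac{(\beta v_n)(x)}\rho\,\frac{(\beta v_n)(x+hu)}\rho\,dx\,du,$$

where $(x,u)$ ranges over $A\times[-2\lambda,2\lambda]$. By Lemma 1, $\operatorname{Var}R_u(x)\le C/(nh)$, and

$$ER_u(x)=\int K^{(k)}(t)K^{(k)}(t+u)\,(\sigma^2f)(x-ht)\,dt.$$

Since translation is continuous in $L^2$, it follows that $R_u(x)$ converges in $L^2(dP\,dx\,du)$ to the bounded function $(\sigma^2f)(x)\kappa_k(u)$. In particular, $R_u(x)$ and its square converge in $L^1$.

The remaining factors in the two integrands are uniformly bounded. For every $u$ and every interior point $x$ of $A$, their products converge in probability to $v(x)^2$ and $(\gamma^{(k)}v)(x)^2$, respectively. By dominated convergence,

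$$\frac2h\sum_{i,j}M_{ij}^2\xrightarrow{P}2\int_A\sigma^4f^2v^2\int\kappa_k^2=\alpha_{1,k},\qquad \frac{|b|^2}{h\rho^2}\xrightarrow{P}4\int_A\sigma^2f\,(\gamma^{(k)}v)^2\int\kappa_k=\alpha_{2,k}.$$

The last equality holds because $\int\kappa_k=(\int K^{(k)})^2$ equals 1 for $k=0$ and 0 for $k=1,2$. As $\sum_iM_{ii}^2\le C/n=o(h)$, it follows from (6) that $s^2=2\sum_{i\ne j}M_{ij}^2+|b|^2$ satisfies $s^2/\tau^2\xrightarrow{P}1$.

(iii) *Normality.* The local average $\hat p=(nh)^{-1}\sum_jI_j$ has $\|\hat p\|_4=O_P(1)$. The bound on $\ell_i$ and Hölder's inequality give, for all $i$,

$$\sum_j|M_{ij}|\le C\int_AI_i\,\hat p\le Ch^{3/4}\|\hat p\|_4,\qquad |b_i|\le C\rho\,(h/n)^{1/2}.$$

Apply Lemma 2 to $Q/\tau$, conditionally on the design. By (6), its parameter $\eta$ is $O_P(h^{1/4}+n^{-1/2})$. Together with (ii) this yields

$$E[e^{\mathrm itQ/\tau}\mid X_1,\dots,X_n]\xrightarrow{P}e^{-t^2/2}$$

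for every $t$. These variables are bounded, so their expectations converge too. Lévy's continuity theorem completes the proof. $\square$

**Remark.** For $k=0$ and $\alpha_{2,0}>0$, the condition $nh^8\to0$ was used only for the term $\rho^2h^2$ in (8). That term disappears if $f$ is replaced by $E\hat f$ in $B^{[2]}_{n,0}$, so with this centring $h\to0$ and $nh^{3/2}\to\infty$ suffice. The replacement changes the centring by

$$-h^6\int u^2K(u)\,du\int_A\gamma^2f''f^{-3}w+o(h^6).$$

If the coefficient of $h^6$ is nonzero, this is negligible on the scale of Theorem 1 only when $nh^8\to0$.

### Proof of Theorem 2

For $k=0$ this is Theorem 1. Let $k\in\{1,2\}$. The conditions of Theorem 1 hold, and since $nh^5=O(1)$, (5) gives $\|c_jS_j\|_4=O_P(1)$ for all $j\le k$. Put $\Delta=c_k(\hat m^{(k)}-m^{(k)}-S_k)$. By (1) and $c_k=h^{k-j}c_j$, on $\Omega_n$ we have

$$|\Delta|\le C\big(1+\|h\hat f'\|_\infty\big)\big(|h\hat f'|+|h^2\hat f''|\big)\sum_{j<k}|c_jS_j|.$$

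By Lemma 1 and $E\hat f^{(j)}=O(1)$, the $L^4$ norms of $h\hat f'$ and $h^2\hat f''$ are $O_P(h+(nh)^{-1/2})$. This is $o_P(h^{1/2})$ because $nh^2\to\infty$. Hence (4) and Hölder's inequality give $\|\Delta\|_2=o_P(h^{1/2})$, and

$$c_k^2\Big|T^{(k)}-\int_AS_k^2w\Big|\le C\|\Delta\|_2\big(\|\Delta\|_2+2\|c_kS_k\|_2\big)=o_P(h^{1/2}).$$

Finally, $c_k^2B^{[2]}_{n,k}=O(nh^{2k+5})=O(h^{2k})=o(h^{1/2})$. Since $\tau=(h\alpha_{1,k})^{1/2}$, the assertion follows from Theorem 1. $\square$

### Proof of Corollary 1

The function $\sigma^2f$ is now Lipschitz on $A^\delta$, so the formula for $ER_u$ in (ii) gives $ER_0=\sigma^2f\,\kappa_k(0)+O(h)$ uniformly on $A$. Therefore $c_k^2(B^{[1]}_{n,k}-\tilde B^{[1]}_{n,k})=O(h)=o(\tau)$. $\square$
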